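# Logarithm-Free Convergence Bounds for Federated Learning with Gaussian Privacy Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Incentive mechanisms for private federated learning price data volume and privacy budgets through a bound on the final training loss. In the bound of Liu and Wang for FEDBUD, the noise term grows linearly with the condition number $\kappa$. The best last-iterate analyses of stochastic gradient descent reduce this factor to a logarithm, which is unavoidable when only the noise variance is used. In this paper, we use the entropy of Gaussian noise to remove the logarithm without changing the algorithm. Suppose that the learning rate is a logarithmic factor below the inverse smoothness constant. Then, for every monotone or single-peaked noise schedule, the error on any smooth convex or strongly convex loss is within a universal constant of the error on the worst quadratic. We also prove that oscillating schedules bring the logarithm back, with a coefficient that matches our upper bound in order.

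## I. Introduction

In federated learning with differential privacy, edge nodes perturb their local models before a cloud server aggregates them. Data volumes and privacy budgets determine the noise in each round, so the server needs to know how a noise schedule affects the final model. Liu and Wang [1, Theorem 1] give such a bound and build the FEDBUD mechanism on it.

Existing analyses meet two obstacles.

1) *Condition number.* The bound of [1] discounts past noise geometrically, as does earlier work on budget allocation [2]. For constant noise level $\sigma$, learning rate $\eta$ and dimension $d$, its noise floor is at least $\kappa d\sigma^2/(4\eta)$. On quadratic losses the floor is only of order $d\sigma^2/\eta$.

2) *Last-iterate logarithm.* Convexity reduces this gap to a logarithm [3]. For smooth convex losses and noise of bounded variance, Grimmer and Shen [4] found the exact worst case, and the logarithm is part of it. Condat and Richtárik [5] extended their result to composite problems. Averaging or decaying learning rates remove the logarithm, but both change the algorithm.

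Privacy noise is isotropic Gaussian, and these analyses do not use this fact. Work on Langevin sampling does use it, by treating noise as a gradient flow of entropy [6], [7]. We combine that view with the moving comparison point of Zamani and Glineur [8], the Moreau-envelope potential of [4], [5], and a heat-flow inequality of Erbar, Kuwada and Sturm [9].

Our contributions are as follows.

- We prove a convergence bound for every noise schedule. Its logarithmic factor multiplies only the squared deviation from a reference schedule and a discretization term that vanishes with the learning rate.
- For single-peaked schedules, we obtain the worst-case error up to a universal constant, for every horizon and dimension, under a logarithmic restriction on the learning rate.
- We prove a matching lower bound for schedules that vary between two levels. In particular, lowering the noise in some rounds can raise the final error by a factor of order $\log\kappa$.

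## II. Problem Formulation and Analysis

### A. Federated Learning with Gaussian Perturbation

We use the model of [1]. In round $t\in\{0,\dots,T-1\}$, node $k\in\{1,\dots,N\}$ uses a data set $\mathcal B_k^t$ of size $B_k^t$ and a privacy budget $\varepsilon_k^t$. It uploads
$$w_k^{t+1}=w^t-\eta\nabla F_k(w^t;\mathcal B_k^t)+n_k^t\in\mathbb R^d .$$
The server averages the uploads with weights $B_k^t/B^t$, where $B^t=\sum_kB_k^t$. As in [1], the same weighted average of the local losses equals the global loss $F$ in every round.

**Assumption 1.** $\nabla F$ is $\rho$-Lipschitz.

**Assumption 2.** $F$ is $\mu$-strongly convex with $0\le\mu<\rho$, and has a minimizer $w^*$.

**Assumption 3.** Volumes and budgets are deterministic. The $n_k^t$ are independent centered Gaussian vectors with covariance $(\eta C/(B_k^t\varepsilon_k^t))^2I$, where $C$ is a constant.

Assumption 1 is the form of the Lipschitz condition used in the proof in [1]. That paper assumes strong convexity by name, but displays and uses only the Polyak–Łojasiewicz (PL) inequality. We use convexity itself, and Proposition 4 shows that the PL inequality cannot replace it. We need no bound on the non-iid degree.

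With independent standard Gaussian vectors $Z_t$, the global model satisfies
$$w^{t+1}=w^t-\eta\nabla F(w^t)+\sigma_tZ_t,\qquad \sigma_t^2=\sum_{k=1}^N\frac{\eta^2C^2}{(B^t)^2(\varepsilon_k^t)^2}.$$
Write $\Delta_T=E[F(w^T)-F(w^*)]$, $D=\|w^0-w^*\|$ and $\kappa=\rho/\mu$. In this notation, [1, Theorem 1] reads
$$\Delta_T\le\kappa_1^T\Delta_0+\frac{\rho d}2\sum_{t=0}^{T-1}\kappa_1^{T-1-t}\sigma_t^2+(\text{a non-iid term}),\tag{1}$$
where $\kappa_1=1-2\mu\eta+2\mu\rho\eta^2$.

### B. Convergence Analysis

Let $0<\eta\le1/\rho$ and $q=1-\eta\mu$. Define
$$\omega_k=\frac1{2\left(1/\rho+\eta\sum_{i=1}^{2k}q^{-i}\right)},\qquad \Lambda=\eta\sum_{k=0}^{T-1}\omega_k,$$
$$\chi=\operatorname*{ess\,sup}_w\left(1-\det(I-\eta\nabla^2F(w))^{1/d}\right).$$
Then $0\le\chi\le\eta\rho$. Comparison with an integral gives
$$\Lambda\le\tfrac12+\tfrac14\log\min\{e\kappa,\,1+2\eta\rho T\}.$$

A nonnegative sequence $(s_t)$ has *at most $m$ peaks* if each set $\{t:s_t>u\}$ is a union of at most $m$ integer intervals. We call it *single-peaked* if this holds with $m=1$. Constant and monotone sequences are single-peaked.

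**Theorem 1.** *Let Assumptions 1–3 hold and $0<\eta\le1/\rho$. For every nonnegative reference schedule $(s_t)$ with at most $m\ge1$ peaks,*
$$\Delta_T\le4\omega_TD^2+3m\log(20m)\,\frac{d\max_ts_t^2}{\eta}+36d\sum_{t=0}^{T-1}\omega_{T-1-t}\left[(\sigma_t-s_t)^2+\chi s_t^2\right].\tag{2}$$
*For $s\equiv0$, the constants can be reduced to one:*
$$\Delta_T\le\omega_TD^2+d\sum_{t=0}^{T-1}\omega_{T-1-t}\sigma_t^2.\tag{3}$$

Appendix A contains the proof.

Inequality (3) is the variance-based baseline. For $\mu=0$ it is the exact bound of [4], and for $\mu>0$ it is the strongly convex analogue. Since $\omega_k\le\frac\rho2q^{2k}\le\frac\rho2\kappa_1^k$, each of its noise weights is at most the corresponding weight in (1).

The main result is (2). For a constant schedule, the choice $s_t=\sigma$ gives
$$\Delta_T\le4\omega_TD^2+(9+36\chi\Lambda)\frac{d\sigma^2}\eta .\tag{4}$$
Over long horizons, the coefficient of $d\sigma^2/\eta$ is at least of order $\kappa$ in (1), and it equals $\Lambda$ in (3). In (4) it is at most 45 whenever $\chi\Lambda\le1$.

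This condition holds if $\eta\rho\log(e\kappa)\le1$. It can also hold for larger steps, because $\chi\le2\eta\operatorname{ess\,sup}\operatorname{tr}(\nabla^2F)/d$ when $\eta\rho\le1/2$.

For example, let $\mu=0$ and fix the total variance $\varsigma^2=d\sigma^2/\eta^2$ of the gradient noise. With the constant learning rate $\eta=D/(\varsigma\sqrt T)$, inequality (4) yields
$$\Delta_T\le(10+o(1))\,D\varsigma/\sqrt T,$$
uniformly in $d$. For general noise of the same variance, no constant learning rate attains this order [4].

## III. Tightness Analysis

In this section, we compare Theorem 1 with lower bounds for single-peaked and oscillating schedules. We then examine the role of convexity.

### A. Single-Peaked Schedules

The largest error among the losses $\frac\lambda2\|w-w^*\|^2$ allowed by our assumptions is
$$Q=\max_{\lambda\in[\mu,\rho]}\frac\lambda2\left[(1-\eta\lambda)^{2T}D^2+d\sum_{t=0}^{T-1}(1-\eta\lambda)^{2(T-1-t)}\sigma_t^2\right].$$

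**Proposition 2.** *Let Assumptions 1–3 hold, let $\eta\le1/(2\rho)$, and let $(\sigma_t)$ be single-peaked. Then $\Delta_T\le C_0(1+\chi\Lambda)Q$ for a universal constant $C_0$. Hence, if also $\eta\rho\Lambda\le1$, the worst-case error over all admissible losses lies between $Q$ and $2C_0Q$.*

Appendix B contains the proof.

Consider the FEDBUD equilibrium when the nodes' quality factors are constant in time. The strategies of [1] then give the monotone schedule $\sigma_t^2=\kappa_1^{-2(T-1-t)/3}\sigma_{T-1}^2$. Since $\kappa_1\ge q^2$, the noise part of $Q$ is at most
$$\sup_{0<\lambda\le\rho}\frac{\lambda d\sigma_{T-1}^2}2\sum_{k\ge0}(1-\eta\lambda)^{2k/3}\le\frac{3d\sigma_{T-1}^2}{4\eta}.$$
Thus, when $T\ge1/(\eta\mu)$ and $\chi\Lambda\le1$, the server's cost function in [1] overstates the loss due to noise by a factor $\Omega(\kappa)$.

### B. Oscillating Schedules

If $w^0=w^*$ and all $\sigma_t$ lie in $[\sigma_-,\sigma_+]$, then Theorem 1 with $s\equiv\sigma_+$ gives
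$$\Delta_T\le\frac d\eta\left[(9+36\chi\Lambda)\sigma_+^2+36\Lambda(\sigma_+-\sigma_-)^2\right].\tag{5}$$

**Theorem 3.** *There is a universal $c_0>0$ with the following property. Let $0<\mu<\rho$, $0<\eta\le1/\rho$, $d\ge1$ and $0\le\sigma_-\le\sigma_+$. There are a loss satisfying Assumptions 1–2, a horizon $T$, and a schedule with values in $\{\sigma_-,\sigma_+\}$ such that, starting from $w^0=w^*$,*
$$\Delta_T\ge c_0\frac d\eta\left[\sigma_+^2+(\sigma_+-\sigma_-)^2\log\min\{\kappa,d\}\right].$$

Appendix C contains the proof. The bound matches (5) up to a universal constant when $d\ge\kappa$ and $\eta\rho\log(e\kappa)\le1$.

In this regime, the constant schedule $\sigma_+$ has error $O(d\sigma_+^2/\eta)$ on every loss. Halving the noise in suitable rounds makes the error larger by a factor $\Omega(\log\kappa)$ on some loss. Therefore no bound that is nondecreasing in each $\sigma_t$, as (1) and (3) are, can give (4).

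The construction is motivated by temperature ratchets [10]. The squared difference of the noise levels parallels the maximum-power formula of Curzon and Ahlborn [11].

### C. Necessity of Convexity

**Proposition 4.** *Let $\rho=6$, $0<\mu\le1/300$, $0<\eta\le1/6$ and $\sigma_t^2\equiv\sigma^2=\eta/d$. For every $T$ and all sufficiently large $d$, there are a loss and a starting point such that Assumption 1 holds, $\|\nabla F\|^2\ge2\mu(F-F(w^*))$, and*
$$\Delta_T\ge c_1\kappa d\sigma^2/\eta .$$
*Here $c_1>0$ is universal, and $D$ and $\Delta_0$ do not depend on $T$ or $d$.*

Appendix D contains the proof. Under the PL inequality alone, the factor $\kappa$ in (1) cannot be removed.

## IV. Conclusion

We have shown that, for Gaussian privacy noise and convex losses, single-peaked schedules incur neither the condition number nor its logarithm when $\chi\Lambda=O(1)$. Oscillating schedules can incur the logarithm, in proportion to their squared amplitude. We do not know whether the discretization term $\chi\Lambda$ is necessary. It matters only when the learning rate is within a logarithmic factor of $1/\rho$.

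## References

[1] T. Liu and X. Wang, "FEDBUD: Joint incentive and privacy optimization for resource-constrained federated learning," arXiv:2604.10499, 2026.

[2] J. Hong, Z. Wang, and J. Zhou, "Dynamic privacy budget allocation improves data efficiency of differentially private gradient descent," arXiv:2101.07413, 2021.

[3] Z. Liu and Z. Zhou, "Revisiting the last-iterate convergence of stochastic gradient methods," *ICLR*, 2024.

[4] B. Grimmer and Q. Shen, "Exact theory and optimal stepsizes for stochastic gradient descent in smooth convex minimization," arXiv:2610.42048, 2026.

[5] L. Condat and P. Richtárik, "Exact last-iterate bounds and optimal stepsizes for proximal stochastic gradient descent," arXiv:2611.32428, 2026.

[6] R. Jordan, D. Kinderlehrer, and F. Otto, "The variational formulation of the Fokker–Planck equation," *SIAM J. Math. Anal.*, vol. 29, 1998.

[7] A. Durmus, S. Majewski, and B. Miasojedow, "Analysis of Langevin Monte Carlo via convex optimization," *J. Mach. Learn. Res.*, vol. 20, 2019.

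[8] M. Zamani and F. Glineur, "Exact convergence rate of the last iterate in subgradient methods," *SIAM J. Optim.*, 2025.

[9] M. Erbar, K. Kuwada, and K.-T. Sturm, "On the equivalence of the entropic curvature-dimension condition and Bochner's inequality on metric measure spaces," *Invent. Math.*, vol. 201, 2015.

[10] P. Reimann, "Brownian motors: Noisy transport far from equilibrium," *Phys. Rep.*, vol. 361, 2002.

[11] F. L. Curzon and B. Ahlborn, "Efficiency of a Carnot engine at maximum power output," *Amer. J. Phys.*, vol. 43, 1975.

[12] L. Ambrosio, N. Gigli, and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

## Appendix A. Proof of Theorem 1

Assume $w^*=0$ and $F(0)=0$. It suffices to treat $\eta\rho<1$, since $\Delta_T$ and $\omega_k$ are continuous in $\eta$ and $\chi$ is nondecreasing in $\eta$. Put $v^t=w^t-\eta\nabla F(w^t)$. Let $W(X,Y)$ denote the 2-Wasserstein distance between the laws of $X$ and $Y$.

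### 1) The gradient step

Define
$$G(y)=\sup_x\{F(x)-\|x-y\|^2/(2\eta)\}.$$
Then $0\le F(y)\le G(y)\le\rho\|y\|^2/(2(1-\eta\rho))$.

Let $g=\nabla F(w)$ and $v=w-\eta g$. The function maximized in $G(v)$ is concave and stationary at $w$, so $G(v)=F(w)-\eta\|g\|^2/2$. Taking $x=w+(y-v)/q$ in $G(y)$ and using strong convexity of $F$ at $w$ gives
$$G(y)\ge G(v)+\langle g,y-v\rangle+\frac\mu{2q}\|y-v\|^2.\tag{6}$$
The map $w\mapsto v$ is onto, so $G$ is $(\mu/q)$-strongly convex.

The next lemma is a strongly convex version, for probability laws, of the envelope step in [5, Lemma 3.2].

**Lemma 5.** *Let $b'>0$ and*
$$b=\frac{b'}{q^2}+\frac{\eta(1+q)}q,\qquad \alpha=\frac{\eta q}{\eta q+b'}=\frac\eta{q(b-\eta)}.$$
*Let $w,Y$ be square integrable and $v=w-\eta\nabla F(w)$. Let $Y'=(1-\alpha)Y+\alpha v$ under an optimal coupling of $Y$ and $v$. Then*
$$EG(Y')+\frac{W^2(v,Y')}{2b'}\le EG(Y)+\frac{W^2(w,Y)}{2b}.$$

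*Proof.* Put $e=v-y$, so that $\eta g=w-y-e$. By (6) and Young's inequality,
$$\alpha(G(v)-G(y))\le\frac{\|w-y\|^2}{2b}-\left(\frac\alpha\eta+\frac{\alpha\mu}{2q}-\frac{\alpha^2b}{2\eta^2}\right)\|e\|^2.$$
The coefficient in parentheses equals $q(1-\alpha)^2/(2b')$. Integrating under an optimal coupling of $w$ and $Y$ gives
$$\alpha(EG(v)-EG(Y))\le\frac{W^2(w,Y)}{2b}-\frac{q(1-\alpha)^2}{2b'}W^2(v,Y).$$
Since $\alpha(1-\alpha)\mu/q=(1-q)(1-\alpha)^2/b'$, strong convexity gives
$$EG(Y')\le EG(Y)+\alpha(EG(v)-EG(Y))-\frac{(1-q)(1-\alpha)^2}{2b'}W^2(v,Y).$$
Combine these inequalities with $W(v,Y')\le(1-\alpha)W(v,Y)$. ∎

We first deduce (3). Write $G_{[b]}(x)=\min_y\{G(y)+\|x-y\|^2/(2b)\}$ for the Moreau envelope, and set $F_{[0]}=F$. By (6), $G_{[\eta]}=F$, so $G_{[\eta+c]}=F_{[c]}$.

Put $c_k=\eta\sum_{i=1}^{2k}q^{-i}$. Lemma 5 for point masses, with $b'=\eta+c_k$, gives $F_{[c_k]}(v^t)\le F_{[c_{k+1}]}(w^t)$. The gradient of $F_{[c_k]}$ has Lipschitz constant at most $1/(1/\rho+c_k)=2\omega_k$. Hence
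$$EF_{[c_k]}(w^{t+1})\le EF_{[c_{k+1}]}(w^t)+\omega_kd\sigma_t^2 .$$
Sum with $k=T-1-t$ and use $F_{[c_T]}(w^0)\le\omega_TD^2$. This proves (3).

### 2) Entropy inequalities

Let $\mathcal P$ be the class of square-integrable random vectors with a density and finite differential entropy $h$. Put $U=e^{h/d}$. We use three facts.

**(E1)** If $X,Y_0,Y_1\in\mathcal P$ and both $(X,Y_0)$ and $(X,Y_1)$ are optimal couplings, then for $\theta\in[0,1]$,
$$U((1-\theta)Y_0+\theta Y_1)\ge(1-\theta)U(Y_0)+\theta U(Y_1).$$
Indeed, $h$ is concave along such interpolations [12, Proposition 9.3.9]. Apply this to the vectors $Y_i/U(Y_i)$, which remain optimally coupled with $X$, and use $U(cY)=cU(Y)$. The case $Y_1=X$ is allowed.

**(E2)** If $X,Y\in\mathcal P$ and $Z$ is a standard Gaussian vector independent of $X$, then
$$W^2(X+\sigma Z,Y)\le W^2(X,Y)+d\sigma^2\left(1-\frac{U(Y)}{U(X+\sigma Z)}\right).$$
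For $X_r=X+\sqrt rZ$, the inequality $\mathrm{EVI}_{0,d}$ of [9] states that $\frac{\partial}{\partial r}W^2(X_r,Y)\le d(1-U(Y)/U(X_r))$ for almost every $r$. Integrate it and use that $U(X_r)$ is nondecreasing.

**(E3)** If $w\in\mathcal P$, then $U(w-\eta\nabla F(w))\ge(1-\chi)U(w)$. This follows from the change-of-variables formula for a bi-Lipschitz map.

Add a small independent Gaussian vector to $w^0$, and read $D^2$ as $E\|w^0\|^2$. Then all $w^t$ and $v^t$ lie in $\mathcal P$. The perturbation can be sent to zero at the end, because gradient steps are nonexpansive and $F$ is smooth.

### 3) A one-round inequality

Let $b_0=1/\rho$ and $b_{k+1}=b_k/q^2+\eta(1+q)/q$. By induction,
$$b_k=\eta+(1/\rho-\eta)q^{-2k}+c_k\ge\frac1{2\omega_k}\ge\eta(1+2k).$$
For $0\le t\le T-1$ and $u\ge0$, set $\beta_t=b_{T-1-t}$ and
$$\mathcal E_t(Y)=EG(Y)+\frac{W^2(v^t,Y)}{2\beta_t},\qquad \Phi_t(u)=\inf_{Y\in\mathcal P}\{\mathcal E_t(Y)-uh(Y)\}.$$
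Also set
$$\tau_t=\frac{qs_t^2}{2\eta},\qquad P=\frac{d\max_ts_t^2}\eta,\qquad V=d\sum_{t=0}^{T-1}\omega_{T-1-t}\left[(\sigma_t-s_t)^2+\chi s_t^2\right].$$

Fix $t\le T-2$ and $Y\in\mathcal P$. Apply Lemma 5 to $w^{t+1}$ with $b=\beta_t$ and $b'=\beta_{t+1}$. Here $b\ge3\eta$ and $\alpha\le1/2$. Put $a=\sigma_t^2/(2b)$, $c=1-\chi$ and $z=U(w^{t+1})/U(Y)$. The lemma and (E1)–(E3) give
$$\mathcal E_{t+1}(Y')\le\mathcal E_t(Y)+da(1-1/z),\qquad h(Y')\ge h(Y)+d\log(1-\alpha+\alpha cz).$$
By Cauchy–Schwarz,
$$\frac{\tau_t}{1-\alpha+\alpha cz}\le\frac az+\frac{(\sqrt{\tau_t}-\sqrt{a\alpha c})^2}{1-\alpha}.$$
Together with $\log x\ge1-1/x$, this yields
$$a(1-1/z)-\tau_t\log(1-\alpha+\alpha cz)\le a\chi+\frac{(\sqrt{ac}-\sqrt{\alpha\tau_t})^2}{1-\alpha}.\tag{7}$$

Now $\alpha\tau_t=s_t^2/(2(b-\eta))$, $\sqrt{b/(b-\eta)}\le1+\eta/b$ and $1-\sqrt c\le\chi$. So the right side of (7) is at most
$$\frac{\chi\sigma_t^2+2(|\sigma_t-s_t|+\chi s_t+\eta s_t/b)^2}{2b}\le\frac{8(\sigma_t-s_t)^2+8\chi s_t^2+6\eta^2s_t^2/b^2}{2b}=:\frac{\ell_t}d.$$
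Take the infimum over $Y$. Since $\sum_{k\ge1}(1+2k)^{-3}<1/18$, we obtain
$$\Phi_{t+1}(\tau_t)\le\Phi_t(\tau_t)+\ell_t,\qquad \sum_{t=0}^{T-2}\ell_t\le8V+P/6.\tag{8}$$

### 4) Comparing entropies at different rounds

For $u>0$, the infimum defining $\Phi_t(u)$ is attained at some $Y_{t,u}$, by the direct method as in [6]. Indeed, the bound $h(Y)\le\frac d2\log(2\pi eE\|Y\|^2/d)$ keeps second moments bounded along minimizing sequences. On such sets, $EG$, $W^2$ and $-h$ are weakly lower semicontinuous.

Put $h_t(u)=h(Y_{t,u})$. The function $\Phi_t$ is concave with supergradient $-h_t(u)$, so $h_t$ is nondecreasing. Moreover, $\Phi_t$ is continuous at $0$: it is an infimum of affine functions, and $\Phi_t(u)\ge\Phi_t(0)-uh_t(1)$ for $0<u\le1$. Therefore
$$\Phi_t(\tau)=\Phi_t(0)-\int_0^\tau h_t(u)\,du.\tag{9}$$

Given $Y\in\mathcal P$, couple both $Y$ and $Y_{t,u}$ optimally with $v^t$. Convexity of $G$ and of the squared norm gives
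$$\mathcal E_t((1-\theta)Y_{t,u}+\theta Y)\le(1-\theta)\mathcal E_t(Y_{t,u})+\theta\mathcal E_t(Y).$$
Use (E1) and the minimality of $Y_{t,u}$, and let $\theta\downarrow0$. This gives
$$ud\left(\frac{U(Y)}{U(Y_{t,u})}-1\right)\le\mathcal E_t(Y)-\mathcal E_t(Y_{t,u}).\tag{10}$$
Let $M=\max_t\Phi_t(0)$, which is finite. Dropping the positive ratio in (10) and taking the infimum over $Y$ gives $\mathcal E_t(Y_{t,u})\le M+ud$.

Next, fix $i<j\le T-1$. By (6) and $G\ge0$,
$$\|v^t-y\|^2\le\|w^t-y\|^2+2\eta G(y).$$
Couple $Y\in\mathcal P$ optimally with $v^i$, independently of $Z_i,Z_{i+1},\dots$, and iterate. Since $\beta_i\ge2\eta(j-i)$ and $\beta_i\ge\beta_t$ for $t\ge i$,
$$W^2(v^j,Y)\le W^2(v^i,Y)+2\eta(j-i)EG(Y)+d\sum_{t=i}^{j-1}\sigma_t^2\le\beta_i(2\mathcal E_i(Y)+4V+P).$$
The last step uses $\sigma_t^2\le2(\sigma_t-s_t)^2+2s_t^2$. The triangle inequality and an infimum over $Y$ now give $W^2(v^i,v^j)\le\beta_i(8M+8V+2P)$. Hence
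$$\mathcal E_i(Y_{j,u})\le2\mathcal E_j(Y_{j,u})+\frac{W^2(v^i,v^j)}{\beta_i}\le K+2ud,\qquad K:=10M+8V+2P.$$
Applying (10) at round $i$ with $Y=Y_{j,u}$, we conclude that
$$h_j(u)-h_i(u)\le d\log\left(3+\frac K{ud}\right).\tag{11}$$
This bound does not depend on $j-i$.

### 5) Summation over noise levels

By (8) and (9), for each $n\le T-1$,
$$\Phi_n(0)\le\Phi_0(0)+8V+\frac P6+\int_0^{P/(2d)}\sum_{t<n:\ \tau_t>u}(h_{t+1}(u)-h_t(u))\,du.$$
The integral is absent if $P=0$. Otherwise, its inner sum telescopes over at most $m$ intervals. Put $p=P/2$. By (11), the integral is at most
$$m\int_0^p\log\frac{3p+K}x\,dx=mp\left[1+\log\left(3+\frac Kp\right)\right]\le mp\log(20m)+\frac{3p+K}{20},$$
where we used $1+\log y\le\log(20m)+y/(20m)$.

Apply Lemma 5 to $w^0$ with $b=b_T$, taking for $Y$ a centered Gaussian vector of vanishing variance. This gives $\Phi_0(0)\le\omega_TD^2$. Maximize over $n$ and move the term $M/2$ contained in $K/20$ to the left:
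$$M\le2\omega_TD^2+17V+(m\log(20m)+0.7)P.$$

Finally, smoothness gives $F(v)\le2F(y)+\rho\|v-y\|^2$. Since $F\le G$ and $\beta_{T-1}=1/\rho$, we have $EF(v^{T-1})\le2M$. The last noise injection adds at most $\rho d\sigma_{T-1}^2/2\le2V+P$. Thus
$$\Delta_T\le4\omega_TD^2+36V+(2m\log(20m)+2.4)P.$$
Since $\log20>2.4$, this proves (2). ∎

## Appendix B. Proof of Proposition 2

If $Q=0$, then $D=0$ and there is no noise, so assume $Q>0$. Put $p_\lambda(k)=\frac\lambda2(1-\eta\lambda)^{2k}$ and $\lambda_k=2\omega_kq^{-2k}$. For $\mu>0$,
$$1/\lambda_k=q^{2k}/\rho+(1-q^{2k})/\mu.$$
Hence $\lambda_k$ is nonincreasing, lies in $[\mu,\rho]$, and satisfies $2\eta k(\lambda_k-\mu)\le1$. These properties extend to $\mu=0$ by continuity. Since $\eta\rho\le1/2$,
$$(1-\eta\lambda_k)^{2k}\ge q^{2k}e^{-4\eta k(\lambda_k-\mu)}\ge e^{-2}q^{2k}.\tag{12}$$
In particular, $\omega_TD^2\le e^2Q$.

Let $K=4e^6$ and $a_k=d\sigma_{T-1-k}^2$. The set $I=\{0\le k<T:a_k>K\eta Q\}$ is an interval. We claim that
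$$\sum_{k\in I}\omega_ka_k\le KQ.$$
Suppose that $I$ is nonempty, and let $j=\min I$.

If $q^{2j}\le1/2$, then $\lambda_k\le2\mu$ for $k\ge j$. Thus $\omega_k\le2p_\mu(k)$ on $I$, and the claim follows.

Otherwise, put $\lambda=\lambda_j$, and let $J$ be the set of integers in $[j,j+1/(\eta\lambda)]$. By (12) and $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $p_\lambda(k)\ge\lambda/K$ on $J$. If $J\subseteq I$, then
$$Q\ge\sum_{k\in J}p_\lambda(k)a_k>|J|\eta\lambda Q\ge Q,$$
a contradiction. So $I\subseteq J$. On this set, $\omega_k\le\lambda/2\le Kp_\lambda(k)$, which proves the claim.

Apply Theorem 1 with the single-peaked schedule $s_t=\min\{\sigma_t,\sqrt{K\eta Q/d}\}$. It gives
$$\Delta_T\le(4e^2+45K+36K\chi\Lambda)Q.$$
The lower bound $Q$ is attained by a quadratic. ∎

## Appendix C. Proof of Theorem 3

Assume $\sigma_+>0$. Put $L=\log\min\{\kappa,d\}$ and $\delta=1-\sigma_-^2/\sigma_+^2$, so that $\delta\sigma_+\ge\sigma_+-\sigma_-$.

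The loss $\rho\|w\|^2/2$ with constant noise $\sigma_+$ has limiting error at least $d\sigma_+^2/(4\eta)$. This settles the case $\delta^2L\le L_0$, for any fixed universal $L_0\ge1$. We may therefore assume that $L$ is large and $\delta^2\ge1/L$. It remains to prove
$$\Delta_T=\Omega(\delta^2Ld\sigma_+^2/\eta).$$
All implicit constants below are universal.

Set $\epsilon=e^{-L/8}$ and $n=\lfloor\log_{100}(1/\epsilon)\rfloor$. For large $L$, we have $n\ge L/40$ and $d-n-1\ge d/2$.

The rescalings $(F,\eta)\mapsto(cF,\eta/c)$ and $(F(w),\sigma_t)\mapsto(F(cw)/c^2,\sigma_t/c)$ preserve $\kappa$, $\eta\rho$ and $\eta\Delta_T/\sigma_+^2$. We may thus assume
$$\rho=\sqrt\kappa,\qquad\mu=1/\sqrt\kappa,\qquad(d-n-1)\sigma_+^2=2\eta.$$
With $\lambda=1/(\rho-\mu)$, we have $\eta\le\lambda\le2\epsilon^4$, $\mu\le\epsilon^4$ and $1/d\le\epsilon^8$.

### 1) A reference path and the schedule

Put $\zeta=\delta/24$ and $\gamma=\delta^2/48$. For $\xi\in\mathbb R^n$, let $u(\xi)=\sum_k(-1)^{k+1}\xi_k$. Starting from $\xi^0=0$, we run phases $j=1,\dots,n$ and write $u_t=u(\xi^t)$.

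- An odd phase uses $\sigma_t=\sigma_+$ and $\tau_t=1$. It ends once $u\ge2$.
- An even phase uses $\sigma_t=\sigma_-$ and $\tau_t=1-\delta$. It ends once $u\le1$.

In both cases, $(d-n-1)\sigma_t^2=2\eta\tau_t$. During phase $j$, define
$$\varphi_t=\frac2\delta\left(\frac{\tau_t}{1+\zeta u_t}-1+\frac\delta2\right)=(-1)^{j+1}-\frac{\tau_tu_t}{12(1+\zeta u_t)},\qquad a_k^t=(-1)^{k+1}\varphi_t-\frac12 .$$
Update $\xi_k^{t+1}=\xi_k^t+\eta\,100^ka_k^t$ for $k\le j$, and keep the other coordinates at zero. The path and the schedule are deterministic.

As long as $u_t\in[0,3]$, the number $a=a_j^t$ lies in $[1/4,3/4]$. Moreover, $a_k^t=a$ when $k-j$ is even, and $a_k^t=-(1+a)$ otherwise. Thus every moving coordinate pushes $u$ toward the current threshold. For $k<j$, the increment of $\xi_k$ is at most $5\cdot100^{k-j}$ times that of $\xi_j$ in absolute value.

One round changes $u$ by $O(\epsilon^3)\le0.01$. By induction, $u_t$ stays in $[0,2.01]$ and every phase ends. Phase 1 moves $u$ by between $2$ and $2.01$. Each later phase moves it by between $1$ and $1.02$.

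It follows that $\xi_j\ge99/104$ at the end of phase $j$, and that $\xi_j\le1.02$ at that time if $j\ge2$. All later phases together change $\xi_j$ by at most $1.02\cdot5/99<0.06$. Hence the whole path lies in the cone
$$\mathcal K=\{\xi\ge0:\ u(\xi)\ge0,\ \xi_{k+1}\le2\xi_k\text{ for }k<n\}.$$
Let $T$ be the end of phase $n$. Then $\xi_k^T\ge0.89$ for all $k$, and $\eta T\le\sum_j4\cdot2.01\cdot100^{-j}\le1$.

### 2) The loss

Use the Euclidean coordinates $x_k=\sqrt\gamma\,10^{-k}\xi_k$, and define the linear function
$$f(x)=\frac\gamma2\sum_k\xi_k+\zeta\left(1-\frac\delta2\right)u(\xi).$$
For $(x,y)\in\mathbb R^n\times\mathbb R^{d-n}$, let $\Psi(x,y)=f(x)$ if $\xi\in\mathcal K$ and $\|y\|\le\epsilon(1+\zeta u(\xi))$. Let $\Psi=+\infty$ elsewhere. This function is closed, convex and nonnegative, and $\Psi(0)=0$. Using its Moreau envelope, set
$$F(w)=\Psi_{[\lambda]}(w)+\frac\mu2\|w\|^2.$$
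Then $F$ satisfies Assumptions 1–2, with $w^*=0$ and $F(0)=0$.

Define $\tilde\Psi$ and $\tilde F$ on $\mathbb R^{n+1}$ in the same way, with a scalar $r$ in place of $y$. Then $F(x,y)=\tilde F(x,\|y\|)$. Let $\bar x^t$ correspond to $\xi^t$, and put
$$\bar r_t=\epsilon(1+\zeta u_t),\qquad\bar z^t=(\bar x^t,\bar r_t),\qquad g_t=\left(\frac{\bar x^t-\bar x^{t+1}}\eta,\ \frac{\tau_t}{\bar r_t}\right),\qquad g_T=0.$$

We claim that $g_t\in\partial\tilde\Psi(\bar z^t)$ for $t<T$. The definitions give
$$\frac{\partial f}{\partial\xi_k}=-\gamma a_k^t+(-1)^{k+1}\frac{\tau_t\zeta}{1+\zeta u_t}.$$
Every $(x,r)$ in the domain of $\tilde\Psi$ satisfies $r-\bar r_t\le\epsilon\zeta(u(\xi)-u_t)$. Hence, in phase $j$,
$$\langle g_t,(x,r)-\bar z^t\rangle\le f(x)-f(\bar x^t)+\gamma\sum_{k>j}a_k^t\xi_k .$$
The last sum is $-(1+a)\xi_{j+1}+a\xi_{j+2}-\cdots$. Group its terms in consecutive pairs. Each pair is nonpositive because $\xi_{k+1}\le2\xi_k$ and $a\le1$, and so is any unpaired final term. This proves the claim.

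Consequently, the point $\hat z^t=\bar z^t+\lambda g_t$ satisfies $\nabla\tilde\Psi_{[\lambda]}(\hat z^t)=g_t$ for $t<T$.

### 3) The iterates follow the reference path

Let $A_t$ be a gradient step on $\tilde F$, followed by the map $r\mapsto\sqrt{r^2+2\eta\tau_t}$ in the last coordinate. This map is nonexpansive. Write $w^t=(x^t,y^t)$ and $z^t=(x^t,\|y^t\|)$.

Condition on $w^t$, and let $H$ be the last coordinate of $A_tz^t$. Then $\|y^{t+1}\|$ has second moment $H^2+\sigma_t^2$. Its variance is at most $\sigma_t^2$ by the Gaussian Poincaré inequality, so its mean is at least $H$. For every $r\ge0$, it follows that
$$E[(\|y^{t+1}\|-r)^2\mid w^t]\le(H-r)^2+\sigma_t^2.$$
Including the noise in the first $n$ coordinates gives
$$E\|z^{t+1}-A_t\hat z^t\|^2\le E\|z^t-\hat z^t\|^2+(n+1)\sigma_t^2.\tag{13}$$

Next we compare $A_t\hat z^t$ with $\hat z^{t+1}$. We have $\|g_t\|=O(1/\epsilon)$ and $\|\hat z^t\|=O(1)$. The strongly convex term of $\tilde F$ therefore affects $A_t\hat z^t$ by $O(\eta\mu)$. With $p=\tau_t/\bar r_t$ and $\hat r=\bar r_t+\lambda p$,
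$$(\hat r-\eta p)^2+2\eta\tau_t=\hat r^2-\eta(2\lambda-\eta)p^2 .$$
The square root of this quantity differs from $\hat r$ by at most $2\eta\lambda/\epsilon^3=O(\eta\epsilon)$. Hence
$$\|A_t\hat z^t-\hat z^{t+1}\|\le|\bar r_{t+1}-\bar r_t|+\lambda\|g_{t+1}-g_t\|+O(\eta\epsilon).\tag{14}$$

The total variation of $(u_t)$ is $O(n)$. Within a phase, $g_t$ is an $O(1/\epsilon)$-Lipschitz function of $u_t$. At each of the $n$ phase ends, it jumps by $O(1/\epsilon)$. So the right side of (14) sums to $O(n\epsilon)$.

Also, $\|z^0-\hat z^0\|=O(\epsilon)$ and $(n+1)\sum_t\sigma_t^2\le4(n+1)/d$. Induction with (13) and Minkowski's inequality gives
$$\left(E\|z^T-\hat z^T\|^2\right)^{1/2}\le\|z^0-\hat z^0\|+\sum_t\|A_t\hat z^t-\hat z^{t+1}\|+\Big((n+1)\sum_t\sigma_t^2\Big)^{1/2}=O(n\epsilon).$$

### 4) The final error

Since $\Psi\ge f$, we have $F(x,y)\ge f(x)-\lambda\|\nabla f\|^2/2$. Moreover, $\|\nabla f\|=O(10^n)=O(\epsilon^{-1/2})$ and $\hat z^T=\bar z^T$. Thus
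$$\Delta_T\ge f(\bar x^T)-O(n\sqrt\epsilon)\ge n\left(\frac{0.89\,\delta^2}{96}-O(e^{-L/16})\right)\ge\frac{n\delta^2}{200}$$
for large $L$, because $\delta^2\ge1/L$. As $n\ge L/40$ and $d\sigma_+^2/\eta\le4$, the theorem follows. ∎

## Appendix D. Proof of Proposition 4

For $(x,y)\in\mathbb R\times\mathbb R^{d-1}$, put $p=\|y\|^2$ and $\psi(p)=p/(1+p)$. Define
$$F(x,y)=\mu x^2+p/2+(1-\cos x)\psi(p).$$
Its minimum is $F(0)=0$. The diagonal blocks of its Hessian have norm at most $5$, and the off-diagonal block has norm at most $1$. So Assumption 1 holds with $\rho=6$.

We have $\nabla_yF=ky$, where $k=1+2(1-\cos x)\psi'(p)\in[1,5]$. Also, $|2\mu x|\le|\partial_xF|+\|y\|/2$. Hence
$$F\le\mu x^2+\frac52p\le\left(\frac5{16\mu}+\frac52\right)\|\nabla F\|^2\le\frac{\|\nabla F\|^2}{2\mu}.$$

Start with $p_0=1$ and with $x_0\in[1/(44\mu),1/(22\mu)]$ such that $\sin x_0=-1$. Fix $T$ and let $d\to\infty$. By the law of large numbers and induction on $t$, the pair $(x^t,\|y^t\|^2)$ converges in probability to the solution of
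$$x'=x-\eta(2\mu x+\psi(p)\sin x),\qquad p'=(1-\eta k)^2p+\eta.$$
This recursion preserves $p\ge1/10$, and hence $\psi(p)\ge1/11$. For such $p$, the value $x'$ is increasing in $x$ and is at least $x_0$ when $x=x_0$. So it also preserves $x\ge x_0$. Fatou's lemma gives
$$\liminf_{d\to\infty}\Delta_T\ge\mu x_0^2\ge\frac1{1936\mu}.$$
Since $\kappa=6/\mu$ and $d\sigma^2/\eta=1$, the proposition follows. ∎
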